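# Global Convergence of SDDP-L under Exhaustive Partitions and Cuts: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the convergence theorem of Yang and Yang (2025) for SDDP-L, a cutting-plane algorithm for *multistage stochastic mixed-integer programs*. The hypotheses are theirs: a finite scenario tree, compact feasible sets, relatively complete recourse, state partitions whose mesh tends to zero, and a Lagrangian cut at every lifted state. Under these hypotheses, the lower bounds converge to the optimal value and every accumulation point of the first-stage iterates is optimal. The proof consists of one explicit multiplier, a telescoping sum, and a convergent subsequence. It uses neither convex envelopes nor epi-convergence. The printed theorem contains one further limit formula, which we refute with a two-stage example. We prove a corrected formula under the same hypotheses. We also prove the printed one, weighted by the scenario probabilities, when the expected second-stage value function is continuous.

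## 1 Introduction

A multistage stochastic mixed-integer program (MS-SMIP) chooses continuous and integer decisions along a finite scenario tree $\mathcal N$. Node $n$ has probability $p_n>0$, parent $a(n)$, and set of children $\mathcal C(n)$. The root is node $1$, with $p_1=1$ and $x_{a(1)}=0$. Given an incoming state $z$, node $n$ selects a new state $x$ and a local decision $y$ from

$$F_n(z)=\{(x,y)\in X_n\times Y_n \mid W_nx+B_ny=T_nz+d_n\}$$

at cost $f_n(x,y)=c_n^\top x+g_n^\top y$. The problem is

$$V^*=\min\Big\{\sum_{n\in\mathcal N}p_nf_n(x_n,y_n)\ \Big|\ (x_n,y_n)\in F_n(x_{a(n)})\quad\forall n\in\mathcal N\Big\}.\tag{1}$$

With $q_{nm}=p_m/p_n$, its value functions are

$$Q_n(z)=\min\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}q_{nm}Q_m(x)\ \Big|\ (x,y)\in F_n(z)\Big\}.\tag{2}$$

We call (2) with $n=1$ and $z=0$ the *first-stage problem*. Minimizing over each subtree separately shows that its value is $V^*$, and that its optimal solutions are the root components of the optimal solutions of (1).

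The functions $Q_n$ can be nonconvex and discontinuous. The algorithm SDDP-L of Yang and Yang (2025) approximates them by dividing each state space into cells, adding binary variables that identify the cell, and generating Lagrangian cuts in the enlarged space. We give a short proof of its convergence theorem.

### 1.1 Literature Review

Lagrangian cuts are tight when the states are binary (Zou et al. 2019). For general states, convergent methods use Lipschitz cuts or regularization (Ahmed et al. 2022, Füllner and Rebennack 2022, Zhang and Sun 2022), or ReLU cuts (Deng and Xie 2024, Bansal and Küçükyavuz 2026). Leclère (2026) bounds the iteration complexity of sampled methods with uniformly Lipschitz cuts. The analysis of SDDP-L assumes no such uniform bound.

The only earlier convergence proof for SDDP-L that we know is the original one (Yang and Yang 2025, Theorem 8). It first identifies the lifted cuts with piecewise convex envelopes, using the theorem of Geoffrion (1974); see their Theorem 3 and Lemmas 4 and 11. It then carries pointwise convergence, asymptotic equi-lower semicontinuity, and epi-convergence through the stages, using Chapter 7 of Rockafellar and Wets (2009); see their Lemma 5 and Propositions 6 and 7. Optimality of accumulation points is obtained from the argument in their Appendix B.

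Our ingredients have precedents. The inequality in Lemma 1(ii) occurs in the original proof, in displays (31) and (33), as a consequence of the envelope identity. We obtain it directly from the multiplier of the integer L-shaped cut of Laporte and Louveaux (1993), which Bansal and Küçükyavuz (2024) showed to be a Lagrangian cut. Letting each scenario choose its own copy of the state in a shrinking box is familiar from two-stage branch-and-bound (Carøe and Schultz 1999, Cao and Zavala 2019). Zhang and Sun (2022) expand a recursion with penalized copy constraints into an extensive formulation, and telescoping Bellman inequalities is standard; see, e.g., Leclère (2026). The simplification here is to take a single limit of decisions on the whole tree, so that no convergence of functions has to be established.

### 1.2 Contributions

Theorem 8 of Yang and Yang (2025) makes three assertions: (a) the lower bounds converge to $V^*$; (b) accumulation points of the first-stage iterates are optimal; and (c) the first-stage cost plus the approximate second-stage values *at the iterate* converges to $V^*$. Our results are as follows.

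(i) We prove (a) and (b) for every run that satisfies their hypotheses, restated as Assumptions 1 and 2 below. The whole proof is Lemma 1 and Theorem 2, and it invokes no result of the papers above.

(ii) We show that (c) is false under those hypotheses. It becomes true when each approximate value is replaced by its minimum over the active cell. With probability weights, it also holds at the iterate if the expected second-stage value function is continuous.

(iii) We show that (a) and (b) survive a weaker cut hypothesis, still with vanishing mesh. Each node need only have all its cells covered by cuts infinitely often, up to a vanishing error.

Section 2 describes the algorithm and proves the lemma. Section 3 proves convergence and treats assertion (c). Section 4 weakens the cut hypothesis, and Section 5 concludes.

### 1.3 Notation and Assumptions

**Assumption 1.** *For every $n\in\mathcal N$:*

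*(A1) $X_n$ and $Y_n$ are compact, and $X_n\subseteq\prod_{j\in\mathcal J_n}[\underline x_{n,j},\overline x_{n,j}]$.*

*(A2) $F_n(z)\neq\emptyset$ for all $z\in X_{a(n)}$, where $X_{a(1)}=\{0\}$.*

*(A3) A number $\underline\theta_n$ is given with $Q_n\ge\underline\theta_n$ on $X_{a(n)}$.*

Thus $Q_n$ is finite on $X_{a(n)}$. Yang and Yang also assume rational data and MILP-representable sets, which our convergence proof does not use. Copies of $x_{a(n)}$ range over a compact set $\mathcal Z_{a(n)}\supseteq X_{a(n)}$; their default is $\mathcal Z_{a(n)}=X_{a(n)}$. A minimum over the empty set is $+\infty$.

## 2 Lifted Lagrangian Cuts and Cell Minima

In this section, we state SDDP-L and establish the two properties of its cuts that convergence requires.

### 2.1 Lifted Lagrangian Cuts

At iteration $i$, each range $[\underline x_{n,j},\overline x_{n,j}]$ is partitioned into finitely many consecutive closed intervals of positive length. Let $\delta^i$ be the largest length of an interval at any non-leaf node. A *cell* is a product of one interval for each $j\in\mathcal J_n$. We identify a cell with the binary vector $\lambda$ that has one entry per interval and marks the chosen intervals with ones. Let $\Lambda_n^i(x)$ be the set of cells containing $x$.

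For $n\ne1$, the lifted copy variables range over the compact set

$$\mathfrak Z_n^i=\{(z,\mu)\mid z\in\mathcal Z_{a(n)},\ \mu\in\Lambda^i_{a(n)}(z)\}.$$

A *lifted state* for $n$ is a pair $(x,\lambda)\in\mathfrak Z_n^i$ with $x\in X_{a(n)}$. The approximation $\phi_n^i(x,\lambda)$ of $Q_n(x)$ is the supremum of $\underline\theta_n$ and the stored cuts, each of which is affine in $(x,\lambda)$. The forward problem is

$$\underline Q_n^i(z)=\min\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}q_{nm}\phi_m^i(x,\lambda)\ \Big|\ (x,y)\in F_n(z),\ \lambda\in\Lambda_n^i(x)\Big\}.\tag{3}$$

The lower bound is $\underline V^i=\underline Q_1^i(0)$, and $(x_1^i,y_1^i,\lambda_1^i)$ denotes any solution attaining it.

Dualizing the copy constraints gives

$$\mathcal L_n^i(\pi,\rho;x,\lambda)=\min_{(z,\mu)\in\mathfrak Z_n^i}\Big\{\underline Q_n^i(z)+\pi^\top(x-z)+\rho^\top(\lambda-\mu)\Big\}.\tag{4}$$

For fixed $(\pi,\rho)$, this is an affine function of $(x,\lambda)$, which we call a *cut*. It is a *Lagrangian cut generated at* $(\hat x,\hat\lambda)$ if $(\pi,\rho)$ maximizes $\mathcal L_n^i(\cdot,\cdot\,;\hat x,\hat\lambda)$.

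**Algorithm 1: SDDP-L** (Algorithm 2 of Yang and Yang 2025). Start with any partitions and any affine functions that do not exceed $Q_n$ at lifted states as the stored cuts. For $i=1,2,\dots$:

1. *Forward pass.* Sample scenario paths independently and solve the forward problems along them.
2. *Backward pass.* Visit the sampled non-leaf nodes $n$ from the last stage to the first. Refine the partition at $n$. For each $m\in\mathcal C(n)$, rewrite the stored cuts of $\phi_m$ and add Lagrangian cuts.
3. *Lower bound.* Solve the root problem to obtain $\underline V^i$ and $(x_1^i,y_1^i,\lambda_1^i)$.

Rewriting replaces the indicator of a split interval by the sum of the indicators of its pieces. A rewritten cut therefore has, on each new cell, the values it had on the old cell containing it. The superscript $i$ refers to the data after backward pass $i$. Children are treated before parents, so the cuts added to $\phi_n$ in that pass come from $\mathcal L_n^i$.

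### 2.2 Validity and the Cell Bound

For a lifted state $(\hat x,\hat\lambda)$, define the *cell minimum*

$$\beta_n^i(\hat\lambda)=\min\{\underline Q_n^i(z)\mid (z,\hat\lambda)\in\mathfrak Z_n^i\}.\tag{5}$$

Each $\phi_m^i$ is lower semicontinuous and bounded below. Written out in all their variables, problems (3)–(5) thus minimize lower semicontinuous functions over compact sets, and their minima are attained whenever they are feasible.

**Lemma 1.** *Under Assumption 1, the following hold in every iteration $i$.*

*(i) $\underline Q_n^i\le Q_n$ for all $n$, and $\phi_n^i(x,\lambda)\le Q_n(x)$ at every lifted state for $n\neq1$. In particular, $\underline V^i\le V^*$.*

*(ii) A Lagrangian cut generated from $\mathcal L_n^i$ at a lifted state $(\hat x,\hat\lambda)$ has value at least $\beta_n^i(\hat\lambda)$ at that state.*

*Proof.* (i) We use induction from the leaves, for all iterations at once. If $\phi_m^i\le Q_m$ for the children of $n$, comparing (3) with (2) gives $\underline Q_n^i\le Q_n$. Taking $(z,\mu)=(x,\lambda)$ in (4) then shows that every cut, whatever its multiplier, is at most $Q_n(x)$ at each lifted state $(x,\lambda)$. Rewriting preserves this bound, and $\underline\theta_n$ and the initial cuts satisfy it too.

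(ii) Write $\beta=\beta_n^i(\hat\lambda)$, and let $\alpha$ be the minimum of $\underline Q_n^i(z)$ over all $(z,\mu)\in\mathfrak Z_n^i$. By (i), $-\infty<\alpha\le\beta\le Q_n(\hat x)<\infty$. Consider the multiplier

$$\pi=0,\qquad\rho=(\beta-\alpha)\hat\lambda.\tag{6}$$

At $(\hat x,\hat\lambda)$, the expression minimized in (4) is

$$\underline Q_n^i(z)+(\beta-\alpha)\,\hat\lambda^\top(\hat\lambda-\mu),$$

and $\hat\lambda^\top(\hat\lambda-\mu)$ counts the coordinates in which the two cells use different intervals. If $\mu=\hat\lambda$, the expression is at least $\beta$ by (5). Otherwise it is at least $\alpha+(\beta-\alpha)=\beta$. So (6) achieves dual value at least $\beta$, and a maximizing multiplier does no worse. □

## 3 Global Convergence of SDDP-L

### 3.1 Global Convergence Results

The next assumption is Assumption 2 of Yang and Yang (2025) in our notation.

**Assumption 2.** *The run of Algorithm 1 satisfies:*

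*(B1) $\delta^i\to0$.*

*(B2) For every $i$ and every $n\ne1$, the approximation $\phi_n^i$ contains a Lagrangian cut generated from $\mathcal L_n^i$ at each lifted state.*

By Lemma 1(ii), condition (B2) gives

$$\phi_n^i(x,\lambda)\ge\beta_n^i(\lambda)\qquad\text{at every lifted state }(x,\lambda).\tag{7}$$

Thus the approximation at any state is at least the cost of a decision that is feasible for some nearby state. The proof applies this observation once at each node.

**Theorem 2.** *Under Assumption 1, every run satisfying Assumption 2 has the following properties.*

*(i) $\underline V^i\to V^*$.*

*(ii) Every accumulation point of $\{(x_1^i,y_1^i)\}_{i\in\mathbb N}$ is optimal for the first-stage problem.*

*(iii) $\hat V^i:=f_1(x_1^i,y_1^i)+\sum_{m\in\mathcal C(1)}q_{1m}\beta_m^i(\lambda_1^i)\to V^*$.*

*In particular, these properties hold with probability one if Assumption 2 does.*

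*Proof.* Fix $i$. We extend $(x_1^i,y_1^i,\lambda_1^i)$ to the whole tree, from the root downward. Given $(x^i_{a(n)},\lambda^i_{a(n)})$, let $z_n^i$ attain $\beta_n^i(\lambda^i_{a(n)})$ in (5), and let $(x_n^i,y_n^i,\lambda_n^i)$ attain $\underline Q_n^i(z_n^i)$ in (3). Since $z_n^i$ and $x^i_{a(n)}$ lie in a common cell,

$$(x_n^i,y_n^i)\in F_n(z_n^i),\qquad\|z_n^i-x^i_{a(n)}\|_\infty\le\delta^i.\tag{8}$$

This also holds at the root with $z_1^i=0$. For $n\ne1$, our choices and (7) give

$$\beta_n^i(\lambda^i_{a(n)})=f_n(x_n^i,y_n^i)+\sum_{m\in\mathcal C(n)}q_{nm}\phi_m^i(x_n^i,\lambda_n^i)\ \ge\ f_n(x_n^i,y_n^i)+\sum_{m\in\mathcal C(n)}q_{nm}\beta_m^i(\lambda_n^i).$$

Multiply by $p_n$ and sum over $n\ne1$. As $p_nq_{nm}=p_m$, all $\beta$-terms cancel except those of the children of the root. Adding $f_1(x_1^i,y_1^i)$ gives the first inequality in

$$\sum_{n\in\mathcal N}p_nf_n(x_n^i,y_n^i)\ \le\ \hat V^i\ \le\ \underline V^i\ \le\ V^*.\tag{9}$$

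The second follows from (7), and the third is Lemma 1(i).

Now take any subsequence of iterations. By compactness, it has a further subsequence along which $(x_n^i,y_n^i)\to(\bar x_n,\bar y_n)\in X_n\times Y_n$ for every $n$. By (8) and (B1), $z_n^i\to\bar x_{a(n)}$, so $(\bar x_n,\bar y_n)\in F_n(\bar x_{a(n)})$. The limit is therefore feasible for (1), and its cost is at least $V^*$. By (9), its cost is exactly $V^*$, and $\hat V^i$ and $\underline V^i$ tend to $V^*$ along the further subsequence. The first subsequence was arbitrary, which proves (i) and (iii).

For (ii), start with a subsequence along which $(x_1^i,y_1^i)$ tends to the given accumulation point. That point is then the root component of an optimal solution of (1). □

### 3.2 Value at the Incumbent Solution

The remaining assertion of Theorem 8 in Yang and Yang (2025) is that

$$U^i:=f_1(x_1^i,y_1^i)+\sum_{m\in\mathcal C(1)}q_{1m}\underline Q_m^i(x_1^i)\tag{10}$$

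tends to $V^*$. We have inserted the weights $q_{1m}$, which the printed formula omits, and we read its approximate value function as the value of the forward problem (3). Neither choice matters when the root has a single child and that child is a leaf.

This assertion is false. Their own Example 3 already points to the difficulty, for one particular run. In the following instance it fails for every run.

**Example 1.** Let $\mathcal N=\{1,2\}$ and $X_1=\mathcal Z_1=[0,1]^2$. The root constraint is $x_{1,1}=x_{1,2}$, and the root cost is $-x_{1,1}$. Let $\underline\theta_2=0$ and

$$Q_2(z)=\min\{2w\mid z_1\le b_1,\ z_2\le b_2,\ b_1+b_2\le1+w,\ \ b_1,b_2,w\in\{0,1\}\}.$$

With bounded slack variables, this is a rational MILP satisfying Assumption 1. We have $Q_2(z)=2$ if both coordinates of $z$ are positive, and $Q_2(z)=0$ otherwise. The objective at $(t,t)$ is $0$ for $t=0$ and $2-t\ge1$ for $0<t\le1$. Hence $V^*=0$.

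In any iteration, the cell $\lambda$ containing the origin also contains $(2s,0)$ and $(0,2s)$ for some $s>0$. For this $\lambda$, each stored cut is affine in $x$ and, by Lemma 1(i), nonpositive at both points. It is therefore nonpositive at their midpoint $(s,s)$, so $\underline V^i\le-s<0$. Write $x_1^i=(t^i,t^i)$. Since $\phi_2^i\ge0$, we have $-t^i\le\underline V^i<0$, and so $t^i>0$. Node 2 is a leaf, so $\underline Q_2^i=Q_2$ and

$$U^i=2-t^i\ge1>V^*\qquad\text{for every }i.$$

Runs satisfying Assumption 2 exist: bisect every interval in each iteration and add a Lagrangian cut at every lifted state. Maximizing multipliers exist because (4) is here a minimum of finitely many affine functions of $(\pi,\rho)$ and is bounded above. □

The formula becomes correct if $\underline Q_m^i(x_1^i)$ is replaced by $\phi_m^i(x_1^i,\lambda_1^i)$ or by the cell minimum $\beta_m^i(\lambda_1^i)$. These two versions are Theorem 2(i) and (iii). Without such a replacement, the following holds.

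**Proposition 3.** *Under Assumptions 1 and 2, $\liminf_iU^i\ge V^*$. If $\sum_{m\in\mathcal C(1)}q_{1m}Q_m$ is continuous on $X_1$, then $U^i\to V^*$.*

*Proof.* By (5) and Lemma 1(i),

$$\hat V^i\le U^i\le f_1(x_1^i,y_1^i)+\sum_{m\in\mathcal C(1)}q_{1m}Q_m(x_1^i).$$

The left side tends to $V^*$ by Theorem 2(iii). Under continuity, so does the right side, by compactness and Theorem 2(ii). □

## 4 Sampled, Sparse, and Enhanced Cuts

Algorithm 1 updates only the children of sampled nodes, so (B2) could be read as a condition on those updates alone. The same proof covers this reading. In this section, cuts with arbitrary multipliers may be stored; Lemma 1(i) still applies.

**Proposition 4.** *Suppose that Assumption 1 and (B1) hold, and let $0\le\epsilon^i\to0$. Suppose that each $n\ne1$ has infinitely many iterations $i$ in which*

$$\phi_n^i(x,\lambda)\ge\beta_n^i(\lambda)-\epsilon^i\qquad\text{at every lifted state }(x,\lambda).\tag{11}$$

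*Then conclusions (i) and (ii) of Theorem 2 hold.*

*Proof.* Given $i$, set $k_1=i$, and let $k_n$ be the last iteration not after $k_{a(n)}$ in which (11) holds at $n$. By induction from the root, each $k_n$ is defined for large $i$ and tends to infinity with $i$.

Extend the root solution as in Theorem 2, using the data of iteration $k_n$ at node $n$. Specifically, let $\mu$ be the cell of iteration $k_n$ that contains the cell $\lambda^i_{a(n)}$, and choose $z_n^i$ and $(x_n^i,y_n^i,\lambda_n^i)$ to attain $\beta_n^{k_n}(\mu)$. Then (8) holds with $\delta^{k_n}$ in place of $\delta^i$. Stored cuts are kept and rewriting preserves their values, so

$$\phi_n^{k_{a(n)}}(x^i_{a(n)},\lambda^i_{a(n)})\ge\phi_n^{k_n}(x^i_{a(n)},\mu)\ge f_n(x_n^i,y_n^i)+\sum_{m\in\mathcal C(n)}q_{nm}\phi_m^{k_n}(x_n^i,\lambda_n^i)-\epsilon^{k_n}.$$

Multiplying by $p_n$, summing over $n\ne1$, and adding $f_1(x_1^i,y_1^i)$ yields

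$$\sum_{n\in\mathcal N}p_nf_n(x_n^i,y_n^i)-\sum_{n\ne1}p_n\epsilon^{k_n}\le\underline V^i\le V^*.$$

Since $\delta^{k_n}\to0$ and $\epsilon^{k_n}\to0$, the subsequence argument of Theorem 2 applies. □

Under Assumption 1 and (B1), conclusions (i) and (ii) therefore hold in each of the following cases.

1. *Sampled updates.* Condition (B2) is imposed at $n$ only when $a(n)$ is sampled. Independent sampling from the tree visits every node infinitely often with probability one, so the conclusions hold with probability one.
2. *Sparse cuts.* The cuts in (B2) restrict $\rho$ to the active indicators, as in Section 3.3 of Yang and Yang (2025). The multiplier (6) has this form, so (7) still holds.
3. *Enhanced cuts.* The cuts in (B2) are their Pareto-optimal or square minimization cuts, with tolerances $\epsilon^i\to0$. By definition these are within $\epsilon^i$ of the dual optimum at the generating point, so (11) holds.
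4. *One cut per cell.* In each iteration, the single cut (6) is added for each cell that contains a state. It does not depend on $x$, so it gives (7) on the whole cell.

## 5 Conclusion

With compact feasible sets, relatively complete recourse, vanishing mesh, and cuts at all lifted states, SDDP-L converges for a simple reason. Each lower bound is at least the cost of a solution on the whole tree whose copy constraints are violated by at most the mesh, and limits of such solutions are feasible. The value at the incumbent need not converge to the optimum, because the incumbent may stay on the wrong side of a discontinuity. Like the original theorem, our results require cuts that cover every cell. They make no claim about implementations that refine and cut only at the forward iterates.
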